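# Minimax Rates for Distribution Learning under Unknown Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

A known symmetry lowers the sample complexity of learning a distribution. In practice, however, symmetries are often unknown, nonlinear, and different for different inputs. We determine how much of the gain survives in Wasserstein-1 distance. For arbitrary mixtures of unknown $k$-dimensional $C^\beta$ orbits in dimension $d$, we find the minimax exponent for all $d\ge3$, $1\le k<d$ and $\beta>1$. Our bounds match up to constants away from critical parameters. The rate is always polynomially faster than $n^{-1/d}$, although the orbits need not be identifiable and no fixed augmentation rule improves on $n^{-1/d}$. The exponent tends to that of a known symmetry as $\beta\to\infty$ if and only if $d-k\ge4$. For a family of input-dependent cyclic symmetries of order $K$, the effective sample size is of order $n\max\{1,K/\log n\}$. For a single unknown compact group of $C^\beta$ diffeomorphisms, the additive price of not knowing the group is $n^{-\beta/(2\beta+d-2)}$, up to one logarithm.

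## 1 Introduction

From $n$ samples, a distribution in dimension $d\ge3$ can be learned with Wasserstein error $n^{-1/d}$, and in general no better. Symmetry improves this rate. A known finite group multiplies the effective sample size by its order, and a known group with $k$-dimensional orbits reduces the dimension to $d-k$ [1, 2].

These guarantees require the learner to be given the group action. Many methods instead learn symmetries from data [3]. The transformations may be nonlinear [4] and may depend on the input [5, 6], since a deformation that is natural for one object need not be natural for another. This raises a basic question: *does a symmetry save samples if it must be learned from those same samples?* To our knowledge, this question has been open for distribution learning.

We answer it in a model where each observation is drawn from its own unknown $k$-dimensional orbit of smoothness $\beta$. Orbits may cross, nearby orbits need not be related, and no orbit need be sampled twice. The minimax risk is of order $n^{-1/D}$, where

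$$
D=\max\Big\{d-\kappa,\;\;2+\frac{d-2}{\beta},\;\;2+\frac{d-2}{1+\kappa/2}\Big\},\qquad \kappa=k\Big(1-\frac1\beta\Big). \tag{1}
$$

We also treat a single unknown nonlinear group. Up to logarithmic factors in the risk, the resulting effective dimensions are as follows.

| Symmetry | Effective dimension |
|---|---|
| none | $d$ |
| unknown and input-dependent (Theorem 1) | $D$ |
| one unknown group (Corollary 1) | $\max\{d-k,\ 2+(d-2)/\beta\}$ |
| one known group | $\max\{d-k,\ 2\}$ |

For example, when $d=10$ and $k=\beta=4$, the four values are $10,7,6,6$.

Section 2 discusses earlier work, and Section 3 defines the model and the estimator. Sections 4, 5 and 6 treat smooth orbits, finite-dimensional families, and a single unknown group. Section 7 concludes. The longer proofs are in Sections 8 and 9.

## 2 Related work

The closest results are those of Chen et al. [1] and Tahmasebi and Jegelka [2], which quantify the gain from a known group in Wasserstein and related distances. The analysis of partial augmentation in [7] also takes the action as given. Christie and Aston [8] adapt to an unknown subgroup of a known ambient group in regression. We assume no ambient group, and our main model has no common group at all.

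Minimax rates are known for smooth densities [9] and for distributions on one unknown manifold [10, 11, 12]. Our mixtures may have full-dimensional support and no density, so those results do not apply. The best guarantee for them that we know of is the general rate $n^{-1/d}$ [13, 14].

Our proofs build on several classical ideas. Multiscale bounds on Wasserstein distance go back to Dudley [13]. We use van de Geer's likelihood inequality for convex models [15] and the reduction from mixtures to their components by contraction [16]. The fourth-root rate that results is familiar from convex aggregation [17]. The main lower bound combines almost orthogonality of tilted plates, in the spirit of Córdoba [18], with a shifted smooth prior, as in van Trees arguments [19]. Section 6 uses Yatracos's selection method [20] and the random subproducts of Erdős and Rényi [21].

## 3 Background and problem setup

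### 3.1 Wasserstein distance and minimax risk

We work on the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge3$. A cube of side $1/2$ embeds isometrically in $\mathbb T^d$, so the upper bounds also apply to bounded Euclidean data. Write $\nu f=\int f\,d\nu$ and

$$
\mathcal W_1(\nu,\mu)=\sup_{\mathrm{Lip}(f)\le1}(\nu-\mu)f,\qquad
\mathcal R_n(\mathcal M)=\inf_{\hat\mu}\sup_{\mu\in\mathcal M}\mathbb E\,\mathcal W_1(\hat\mu,\mu).
$$

The infimum is over possibly randomized estimators based on i.i.d. samples $X_1,\dots,X_n\sim\mu$. The empirical measure is $\mu_n$.

### 3.2 Assumptions on the symmetries

**Definition 1 (Orbit mixtures).** Let $(\Omega,\lambda)$ be a probability space. Let $\Theta$ be a family of measurable maps $g:\Omega\to\mathbb T^d$ that is totally bounded in the uniform distance. Define

$$
\mathcal M(\Theta)=\Big\{\int g_\sharp\lambda\ \Pi(dg):\ \Pi\text{ a Borel probability measure on }\Theta\Big\}.
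$$

Let $\Theta_\eta\subset\Theta$ be a smallest $\eta$-net, and put $H(\eta)=\log(2|\Theta_\eta|)$.

For $\beta>1$, a map $g:[0,1]^k\to\mathbb T^d$ is *$(\beta,L)$-smooth* if the first derivatives of its lift to $\mathbb R^d$ have Hölder $C^{\beta-1}$ norm at most $L$. Any family of such maps has $H(\eta)\lesssim\eta^{-k/\beta}$ for $\eta\le1$ [22].

**Definition 2 (Smooth orbits).** For $1\le k<d$, let $\lambda$ be uniform on $[0,1]^k$. The class $\mathcal M(k,\beta,L)$ is $\mathcal M(\Theta)$, where $\Theta$ consists of all $(\beta,L)$-smooth maps such that

$$
g_\sharp\lambda(\mathrm{Ball}(x,r))\le Lr^k\qquad\text{for all }x\text{ and }r>0. \tag{2}
$$

Condition (2) prevents orbits from collapsing. Without it, the class would contain every distribution.

**Example 1 (Class-dependent symmetry).** Suppose each class in an unlabeled population is invariant under its own action of $\mathbb T^k$, with orbit maps as in Definition 2. Then the population lies in $\mathcal M(k,\beta,L)$, however many classes it has.

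**Example 2 (Content and style).** Let $X=g(C,U)$, where the content $C$ is arbitrary and the style $U$ is independent and uniform on $[0,1]^k$. Definition 2 restricts only the dependence on $U$.

### 3.3 The estimator

Let $\delta_j=2^{-j}$. Let $\Lambda_j$ be the periodization of the Laplace density $(2\delta_j)^{-d}e^{-\|x\|_1/\delta_j}$. For $j\ge0$,

$$
\Lambda_j(x)\le e^{\sqrt d\,|x-x'|/\delta_j}\Lambda_j(x'),\qquad
\Lambda_j(x)\lesssim\delta_j^{-d}e^{-|x|/\delta_j}. \tag{3}
$$

Summing the second bound over shells of width $\delta_j$ shows that, for $K\in[1,\infty]$,

$$
\nu(\mathrm{Ball}(x,r))\le L(r^k+K^{-1})\ \text{ for all }x,r
\quad\Longrightarrow\quad
\nu*\Lambda_j\lesssim\delta_j^{-d}(\delta_j^k+K^{-1}). \tag{4}
$$

The estimator has parameters $0\le j_0\le J$, with $\delta_J\ge1/n$, and powers of two $t_j\le1$.

1. For $j\le j_0$, set $\hat p_j=\mu_n*\Lambda_j$.
2. For $j_0<j\le J$, form noisy observations independently. With probability $1/2$, let $Y_i$ be $X_i$ plus noise drawn from $\Lambda_j$. Otherwise let $Y_i$ be uniform. Let $\hat p_j$ maximize $\sum_i\log(1+p(Y_i))$ over the convex hull of $\{g_\sharp\lambda*\Lambda_j:g\in\Theta_{t_j\delta_j}\}$.
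3. Output a probability measure $\hat\mu$ on the grid of mesh $1/n$ that minimizes $\sum_{j=0}^J\delta_j\|\hat\mu*\Lambda_j-\hat p_j\|_1$.

Steps 2 and 3 are finite-dimensional convex programs.

### 3.4 Notation

Constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $d,\beta,L$. We assume that $n$ is large. In lower bounds, we assume that $L$ exceeds a constant depending on $d$ and $\beta$. For a cube $Q$, put $\chi_Q(x)=\operatorname{dist}(x,Q^c)$. Any signed sum of the $\chi_Q$ over disjoint cubes is 1-Lipschitz.

## 4 Learning with input-dependent symmetries

We first split the error across scales, then bound the error at coarse and fine scales. The lemmas are proved in Section 8.

**Lemma 1 (Error decomposition).** For every 1-Lipschitz $f$ and all probability measures $\nu,\mu$,

$$
\|f-f*\Lambda_J\|_\infty\lesssim\delta_J,\qquad
(\nu-\mu)(f*\Lambda_J)\lesssim\sum_{j=0}^J\delta_j\|(\nu-\mu)*\Lambda_j\|_1. \tag{5}
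$$

Consequently,

$$
\mathcal W_1(\hat\mu,\mu)\lesssim\delta_J+\frac{J+1}n+\sum_{j=0}^J\delta_j\|\hat p_j-\mu*\Lambda_j\|_1.
$$

**Lemma 2 (Averaging error).** Let $\bar\nu$ be the average of $N$ pairwise independent random probability measures $\nu_i$, each with mean $\mu$. If $\nu_i*\Lambda_j\le B$, then

$$
\mathbb E\|(\bar\nu-\mu)*\Lambda_j\|_1\le\sqrt{B/N}.
$$

One may always take $B\simeq\delta_j^{-d}$.

**Lemma 3 (Likelihood error).** Let $\mu\in\mathcal M(\Theta)$ and $j>j_0$. Suppose that $g_\sharp\lambda*\Lambda_j\le B$ for all $g\in\Theta$. Then

$$
\mathbb E\|\hat p_j-\mu*\Lambda_j\|_1^2\lesssim t_j^2+\sum_{\tau\in\{1,\frac12,\frac14,\dots,t_j\}}\tau\left(\sqrt{\frac{BH(\tau\delta_j)}n}+\frac{BH(\tau\delta_j)}n\right).
$$

This bound involves only the entropy of individual orbits. The number of mixture components plays no role.

**Lemma 4 (Lower bound from crossing orbits).** Let $\delta\le\rho\le1/2$ be powers of two, and let $0<t\le\min\{1,\rho^\beta/\delta\}$. Let $m=R^k$ for an integer $1\le R\le\rho/\delta$. If $nt^2\rho^k\delta^{d-k}\le m^2$, then

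$$
\mathcal R_n(\mathcal M(k,\beta,L))\gtrsim t\delta/\sqrt m .
$$

**Theorem 1 (Main Theorem).** Let $d\ge3$, $1\le k<d$ and $\beta>1$, and define $D$ and $\kappa$ by (1). Then

$$
\mathcal R_n(\mathcal M(k,\beta,L))\simeq n^{-1/D},
$$

except possibly when $d-\kappa=\max\{4,2+k/\beta\}$ or $k=2\beta=d-1$. In those cases the lower bound still holds, and the upper bound holds with an extra factor $(\log n)^{3/2}$.

*Proof.* Put

$$
\alpha=k/\beta,\qquad d_*=d-\kappa,\qquad \omega=\max\{4,2+\alpha\},\qquad s=\frac{\kappa}{\omega-2}=\min\{\kappa/2,\beta-1\}.
$$

Then $D=\max\{d_*,(d+2s)/(1+s)\}$, and $D=d_*$ exactly when $d_*\ge\omega$.

**Upper bound.** Let $A_j=\delta_j^{-d_*}/n$, and let $J$ be the largest index with $A_J\le1$. Take $t_j\simeq A_j^{1/(2+\alpha)}$. By (4), Lemma 3 applies with $B\simeq\delta_j^{k-d}$. For $\tau\ge t_j$,

$$
BH(\tau\delta_j)/n\lesssim A_j\tau^{-\alpha}\lesssim1.
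$$

The bound in Lemma 3 is therefore at most a constant times $t_j^2+\sqrt{A_j}\sum_\tau\tau^{1-\alpha/2}$. Summing the geometric series gives

$$
\delta_j\,\mathbb E\|\hat p_j-\mu*\Lambda_j\|_1\lesssim\delta_jA_j^{1/\omega}=\delta_j^{1-d_*/\omega}n^{-1/\omega}\qquad(j>j_0), \tag{6}
$$

with an extra factor $\sqrt{\log(2/A_j)}$ if $\alpha=2$. By Lemma 2, the scales $j\le j_0$ contribute $\lesssim\delta_{j_0}^{1-d/2}n^{-1/2}$ in total.

- If $d_*>\omega$, take $j_0=0$. The sum of (6) is $\lesssim\delta_J\simeq n^{-1/d_*}$, also when $\alpha=2$.
- If $d_*=\omega$, the same choice loses at most a factor $(\log n)^{3/2}$.
- If $d_*<\omega$, take $\delta_{j_0}\simeq n^{-1/(d+2s)}$. At this scale, the coarse bound and (6) are both of order $n^{-(1+s)/(d+2s)}$. Beyond it, (6) decreases geometrically to order $\delta_J$. If $\alpha=2$, which here forces $k=d-1$, we lose at most $\sqrt{\log n}$.

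Lemma 1 now gives the upper bound.

**Lower bound.** Apply Lemma 4 with the following parameters. In each row, choose the constant in $\delta$ small enough to meet its condition on $n$.

| $\delta$ of order | $\rho$ | $t$ | $m$ | Lower bound |
|---|---|---|---|---|
| $n^{-1/(d-\kappa)}$ | $\delta\le\rho^\beta<2\delta$ | $1$ | $1$ | $\delta$ |
| $n^{-1/(d+2\beta-2)}$ | $\rho=\delta$ | $\delta^{\beta-1}$ | $1$ | $\delta^\beta$ |
| $n^{-1/(d+\kappa)}$ | $\delta\le\rho^\beta<2\delta$ | $1$ | $(\rho/\delta)^k\simeq\delta^{-\kappa}$ | $\delta^{1+\kappa/2}$ |

The rows give the three terms of (1). ∎

**Remark 1 (Codimension four).** We always have $D<d$. As $\beta\to\infty$,

$$
D\to\max\{d-k,\ 2(d+k)/(k+2)\}.
$$

This equals the known-group value $\max\{d-k,2\}$ if and only if $d-k\ge4$. In smaller codimension, no degree of smoothness closes the gap. For curves in $\mathbb T^3$, the limiting rate is $n^{-3/8}$, compared with about $n^{-1/2}$ for a known symmetry.

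An estimator that attains these rates must let its treatment of each sample depend on the other samples.

**Proposition 1 (Fixed augmentation gives no gain).** For any Markov kernel $P$ on $\mathbb T^d$, possibly depending on $n$, the estimator $\mu_nP=\frac1n\sum_iP(X_i,\cdot)$ has worst-case risk $\gtrsim n^{-1/d}$ over $\mathcal M(k,\beta,L)$.

*Proof.* Let $\epsilon$ be that risk. By convexity, $\mathcal W_1(\mu P,\mu)\le\epsilon$ throughout the class. Fix a coordinate $l$, and let $\mu$ be uniform on a translate of a coordinate $k$-torus on which $x_l$ is constant. Testing with $y\mapsto|y_l-x_l|$ gives $\mathbb E|Y_l-X_l|\le\epsilon$ for $X\sim\mu$ and $Y\sim P(X,\cdot)$.

Averaging over translates and summing over $l$ gives $\mathbb E|Y-X|\le d\epsilon$ for $X$ uniform on $\mathbb T^d$. The uniform distribution belongs to the class, so for it $\mathbb E\mathcal W_1(\mu_n,\mu)\le(d+1)\epsilon$. But every measure with $n$ atoms is at distance $\gtrsim n^{-1/d}$ from uniform. ∎

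## 5 Finite-dimensional families and finite groups

Suppose now that each orbit is specified by finitely many parameters, such as a center, an axis and a radius. The following example includes finite groups.

**Example 3 (Input-dependent cyclic groups).** Write $x=(u,y,z)\in\mathbb T\times\mathbb T\times\mathbb T^{d-2}$. Fix a smooth $\zeta:\mathbb T\to\mathbb R$ with $\zeta(u)=u$ on $[0,1/2]$. For $\theta\in[0,1]$, the volume-preserving map

$$
h_\theta(u,y,z)=\big(u+\tfrac1K,\ y+\theta[\zeta(u+\tfrac1K)-\zeta(u)],\ z\big)
$$

has order $K$. Let $\Theta^K$ consist of the maps $l\mapsto h_\theta^l(x)$ for all $(x,\theta)$, with $\lambda$ uniform on $\mathbb Z_K$.

**Theorem 2.**

(a) Let $d-k\ge5$ and $K\in[1,\infty]$. Suppose that $H(\eta)\le L\log(2/\eta)$ for $\eta\le1$, and that every $g_\sharp\lambda$ satisfies the hypothesis of (4). Then

$$
\mathcal R_n(\mathcal M(\Theta))\lesssim\Big(\frac{\log n}n\Big)^{1/(d-k)}+\Big(\frac{\log n}{Kn}\Big)^{1/d}.
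$$

For fixed $d$ and $L$, this bound is attained by convex programs with polynomially many variables.

(b) Let $d\ge6$, and let $K$ be even with $2\le K\le n^{1/(2d)}$. With constants depending only on $d$,

$$
\mathcal R_n(\mathcal M(\Theta^K))\simeq\big(n\max\{1,K/\log n\}\big)^{-1/d}.
$$

*Proof.* For (a), take $j_0=0$, $t_j\simeq1/n$, and $\delta_J$ of the order of the claimed bound. All nets then have polynomial size. The $L^1$ error never exceeds 2, so Lemma 3 and (4) give

$$
\delta_j\,\mathbb E\|\hat p_j-\mu*\Lambda_j\|_1\lesssim\delta_j\Big[\big(\delta_j^{k-d}+\delta_j^{-d}/K\big)\frac{\log n}n\Big]^{1/4}.
$$

Since $d-k>4$, these terms grow geometrically in $j$ and sum to $\lesssim\delta_J$. Now apply Lemma 1.

The family $\Theta^K$ depends on $d+1$ parameters in a uniformly Lipschitz way, and the first coordinates of each orbit are equally spaced. Hence (a) applies with $k=1$, and its second term dominates in the stated range of $K$. The better of this estimator and $\mu_n$ gives the upper bound in (b). The lower bound is proved in Section 9.1. ∎

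**Remark 2.** In this family, symmetry improves the order of the risk only once the group order exceeds $\log n$.

## 6 A single unknown group

Let $\mathcal G(\beta,L)$ be the collection of all groups of $(\beta,L)$-smooth diffeomorphisms of $\mathbb T^d$ that are compact in the uniform topology. For such a group $G$, let $S^G\nu=\int_Gg_\sharp\nu\,dg$, using Haar probability measure. A learner who knew $G$ could use the fully augmented sample $S^G\mu_n$. We compete with this learner using two lemmas, proved in Section 9.

**Lemma 5 (Few elements suffice).** For $\mathbf g=(g_0,\dots,g_m)$, define

$$
S_{\mathbf g}\nu=2^{-m}\sum_{e\in\{0,1\}^m}(g_m^{e_m}\circ\cdots\circ g_1^{e_1}\circ g_0)_\sharp\nu.
$$

For every $G$, $\nu$ and $m$, some $\mathbf g\in G^{m+1}$ satisfies $\mathcal W_1(S_{\mathbf g}\nu,S^G\nu)\lesssim2^{-m/d}$.

**Lemma 6 (Selection error).** Given probability measures $\nu_1,\dots,\nu_M$ and $n$ fresh samples from $\mu$, one can select $\hat a$ such that

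$$
\mathbb E\mathcal W_1(\nu_{\hat a},\mu)\le3\min_a\mathcal W_1(\nu_a,\mu)+C(\log2M)^{1/2-1/d}n^{-1/2}.
$$

**Theorem 3.** There is an estimator, based on $2n$ samples and depending only on $\beta$ and $L$, such that for every probability measure $\mu$ on $\mathbb T^d$,

$$
\mathbb E\mathcal W_1(\hat\mu,\mu)\le3\inf_{G\in\mathcal G(\beta,L)}\mathbb E\mathcal W_1(S^G\mu_n,\mu)+Cn^{-\beta/(2\beta+d-2)}\log n.
$$

*Proof.* Put $m=\lceil d\log_2n\rceil$ and $\eta=n^{-\beta/(2\beta+d-2)}$. Take a smallest $\eta$-net of the $(\beta,L)$-smooth self-maps of $\mathbb T^d$. From the first $n$ samples, form $S_{\tilde{\mathbf g}}\mu_n$ for every $(m+1)$-tuple $\tilde{\mathbf g}$ in the net. By [22], the number $M$ of candidates satisfies $\log2M\lesssim m\eta^{-d/\beta}$.

Fix $G$, and let $\mathbf g$ be given by Lemma 5 for $\nu=\mu_n$. In each composition, replace the factors by their nearest net points, starting from the innermost. At every step, the outer factors compose to an element of $G$, which has Lipschitz constant $\lesssim1$. The total displacement is therefore $\lesssim m\eta$. Hence some candidate is within $C(m\eta+1/n)$ of $S^G\mu_n$.

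Apply Lemma 6 with the remaining samples. Its additive term is $\lesssim\sqrt m\,\eta^{-(d-2)/(2\beta)}n^{-1/2}=\sqrt m\,\eta$. ∎

**Corollary 1.** Let $1\le k<d$. Consider all distributions invariant under some $G\in\mathcal G(\beta,L)$ whose orbit measures satisfy (2). Up to a factor $\log n$, the minimax risk over this class is

$$
n^{-1/\max\{d-k,\ 2+(d-2)/\beta\}}.
$$

*Proof.* Lemmas 1 and 2, together with (4), give $\mathbb E\mathcal W_1(S^G\mu_n,\mu)\lesssim n^{-1/\max\{d-k,2\}}\log n$. Theorem 3 then gives the upper bound.

Invariance under translations in $k$ coordinates leaves an arbitrary distribution on $\mathbb T^{d-k}$. For $d-k\ge3$, this has minimax risk $\gtrsim n^{-1/(d-k)}$ [14]. The lower bound $n^{-\beta/(2\beta+d-2)}$, which is the relevant one when $d-k\le2$, is established in Remark 4. ∎

**Remark 3.** For every $\beta>1$, the additive term in Theorem 3 is $o(n^{-1/d})$. The gain from a fixed finite group is therefore retained, up to an absolute constant, when the group is unknown and nonlinear. Theorem 2(b) shows that this fails once the group may depend on the input.

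## 7 Conclusion and future work

Unknown symmetries improve the rate of distribution learning even when every input has its own symmetry. We found the exact exponent of this improvement, and showed that crossing orbits carry a cost below codimension four that smoothness cannot remove.

We have not determined the logarithmic factors at the critical parameters of Theorem 1 or in Theorem 3. The estimators in those two theorems use nets of superpolynomial size, and efficient versions remain to be found. We also have not optimized the dependence of the constants on $d$.

## 8 Proofs of results related to Theorem 1

### 8.1 Proofs of Lemmas 1 and 2

The first bound in (5) holds because $\Lambda_J$ has first absolute moment $\lesssim\delta_J$. For the second, use the identity of characteristic functions

$$
\frac1{1+4\delta^2\xi^2}=\frac1{1+\delta^2\xi^2}\Big(\frac14+\frac34\cdot\frac1{1+4\delta^2\xi^2}\Big).
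$$

Applied in each coordinate, it gives $\Lambda_{j-1}=\Lambda_j*\pi_j$ for a probability measure $\pi_j$ with first absolute moment $\lesssim\delta_j$. Assume $f(0)=0$, so that $\|f\|_\infty\lesssim1$. Then

$$
f*\Lambda_J=f*\Lambda_0+\sum_{j=1}^J(f-f*\pi_j)*\Lambda_j,\qquad\|f-f*\pi_j\|_\infty\lesssim\delta_j.
$$

Since each $\Lambda_j$ is even, integrating against $\nu-\mu$ proves (5).

Let $\mu^\circ$ be $\mu$ rounded to the grid. By (3), $\delta_j\|(\mu^\circ-\mu)*\Lambda_j\|_1\lesssim1/n$ for $j\le J$. Apply (5) to $\nu=\hat\mu$, insert $\hat p_j$ by the triangle inequality, and compare the objective value of $\hat\mu$ with that of $\mu^\circ$. This proves Lemma 1.

For Lemma 2, put $p=\mu*\Lambda_j$. The variance of $\bar\nu*\Lambda_j(y)$ is at most $Bp(y)/N$. Take square roots, integrate, and use $\int\sqrt p\le1$. The last assertion follows from (3). ∎

### 8.2 Proof of Lemma 3

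We use symmetrization and two standard facts about independent random signs $\varepsilon_i$ [23].

- *Contraction.* Composing a function class with a $c$-Lipschitz scalar map multiplies $\mathbb E\sup_f\sum_i\varepsilon_if(Y_i)$ by at most $c$.
- *Bernstein's maximal inequality.* For $M$ functions with $|f|\le b$ and $\mathbb Ef(Y_1)^2\le v$,

$$
\mathbb E\max_f\frac1n\sum_i\varepsilon_if(Y_i)\lesssim\sqrt{\frac{v\log2M}n}+\frac{b\log2M}n. \tag{7}
$$

Drop the index $j$. Put $p_g=g_\sharp\lambda*\Lambda$ and $p=\mu*\Lambda$. The $Y_i$ have density $q=(1+p)/2$. Denote their law by $P$ and their empirical measure by $P_n$.

**Step 1: The basic inequality.** Move each component of $\mu$ to its nearest point in $\Theta_{t\delta}$. By (3), this produces a feasible density $p_*$ with $|p-p_*|\lesssim tp_*$. Define

$$
q_*=\frac{1+p_*}2,\qquad\hat q=\frac{1+\hat p}2,\qquad
\varphi=\frac{\hat q-q_*}{\hat q+q_*},\qquad
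\Delta=\int\frac{(\hat q-q_*)^2}{\hat q+q_*}.
$$

The midpoint of $\hat p$ and $p_*$ is feasible, so optimality gives $0\le P_n\log(1+\varphi)\le P_n\varphi$. Direct calculation gives $\int\varphi q_*=-\Delta/2$. By Cauchy–Schwarz, $|\int\varphi(q-q_*)|\lesssim t\sqrt\Delta$. Hence

$$
\Delta/2\le(P_n-P)\varphi+Ct\sqrt\Delta,\qquad\text{so}\qquad\Delta\le4(P_n-P)\varphi+C't^2. \tag{8}
$$

Also $\|\hat q-q_*\|_1^2\le2\Delta$, which gives $\|\hat p-p\|_1^2\lesssim\Delta+t^2$.

**Step 2: Reduction to single orbits.** The function $\varphi$ is obtained by applying $x\mapsto(x-1)/(x+1)$ to $\hat q/q_*$. This map is 2-Lipschitz on $[0,\infty)$. After symmetrization and contraction, the process is affine in the mixture, so its supremum is attained at a single component. Its constant part has mean zero. Thus

$$
\mathbb E(P_n-P)\varphi\lesssim\mathbb E\max_{g\in\Theta_{t\delta}}\frac1n\sum_i\varepsilon_i\frac{p_g(Y_i)}{q_*(Y_i)}.
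$$

**Step 3: Chaining.** For dyadic $\tau\in[t,1)$, assign to each $g\in\Theta_{\tau\delta}$ a nearest parent $g'\in\Theta_{2\tau\delta}$. By (3), $|p_g-p_{g'}|\lesssim\tau p_g$. For $\tau=1$, set $p_{g'}=0$, so the same bound holds. Since $q_*\ge1/2$ and $q\lesssim q_*$, the increment $f=(p_g-p_{g'})/q_*$ satisfies

$$
|f|\lesssim\tau B,\qquad\int f^2q\lesssim\tau^2\int p_g^2\le\tau^2B.
$$

There are at most $|\Theta_{\tau\delta}|$ increments at level $\tau$. Apply (7) at each level, sum the bounds, and substitute in (8). ∎

### 8.3 Proof of Lemma 4

**Step 1: A family of mixtures.** Write $x=(u,y,z)\in\mathbb T^k\times\mathbb T\times\mathbb T^{d-k-1}$, omitting $z$ if $d=k+1$. Fix a nonzero smooth function $\psi=a(u)b(y)c(z)$ with compact support in $(0,1)^d$. Choose $b$ to be the $k$-th derivative of a compactly supported function, and normalize so that $\phi=\partial_y\psi$ satisfies $|\phi|\le1/4$.

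Tile $[0,1/2]^k\times\mathbb T^{d-k}$ by boxes of side $\rho$ in $u$ and side $\delta$ in $(y,z)$. Each has volume $V=\rho^k\delta^{d-k}$, and there are $2^{-k}/V$ of them. Let $\psi_e$ and $\phi_e$ be the copies of $\psi$ and $\phi$ on box $e$, obtained by translating and rescaling the argument.

Fix a smooth $\zeta:\mathbb T^k\to\mathbb R^k$ with $\zeta(u)=u$ on $[0,1/2]^k$. For $i\in\{0,\dots,R-1\}^k$ and coefficients $\sigma_{i,e}\in[-2,2]$, define

$$
T_i(x)=\Big(u,\ y-\frac\delta\rho\,i\cdot\zeta(u),\ z\Big),\qquad
F_i(x)=\Big(u,\ y+t\delta\sum_e\sigma_{i,e}\psi_e(x),\ z\Big).
$$

The shear $T_i$ preserves volume. The map $F_i$ is a diffeomorphism that preserves every box and has Jacobian $1+t\sum_e\sigma_{i,e}\phi_e$. Let $\mu_\sigma$ be the average over $i$ of the images of the uniform measure under $(F_i\circ T_i)^{-1}$. Its density is

$$
1+\frac tm\sum_{i,e}\sigma_{i,e}\phi_{i,e}\in[1/2,3/2],\qquad\phi_{i,e}=\phi_e\circ T_i. \tag{9}
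$$

This measure is a mixture of the orbits $u\mapsto T_i^{-1}F_i^{-1}(u,y,z)$. Each satisfies (2), because its first $k$ coordinates equal $u$.

To check smoothness, let $|\gamma|\le2$. By the implicit function theorem, the inverse of $y\mapsto y+\gamma\psi(u,y,z)$ has the form $y+\gamma\tilde\psi_\gamma(u,y,z)$. Every derivative of $\tilde\psi_\gamma$ is bounded uniformly in $\gamma$, and $\tilde\psi_\gamma$ vanishes for $u\notin\operatorname{supp}a$. The $u$-derivatives of order $l$ of $F_i^{-1}-\mathrm{id}$ are therefore $\lesssim t\delta\rho^{-l}\le\rho^{\beta-l}$ for $l\le\lceil\beta\rceil$. Interpolation between consecutive orders bounds the $C^\beta$ norm in $u$. The shears are uniformly smooth, so $\mu_\sigma\in\mathcal M(k,\beta,L)$.

**Step 2: Almost orthogonality.** We claim that, for every coefficient vector $v$,

$$
\Big\|\sum_{i,e}v_{i,e}\phi_{i,e}\Big\|_2^2\lesssim V|v|^2. \tag{10}
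$$

The inner product of $\phi_{i,e}$ and $\phi_{i',e'}$ vanishes unless the two boxes have the same $u$ and $z$ ranges. Put $h=i-i'$ and $\Gamma(r)=\int b'(y)b'(y+r)\,dy$. Rescaling gives

$$
\sum_{e'}|\langle\phi_{i,e},\phi_{i',e'}\rangle|\lesssim V\sum_{l\in\mathbb Z}\Big|\int a(u)^2\,\Gamma(h\cdot u+l)\,du\Big|.
$$

At most $C(1+|h|)$ terms on the right are nonzero. By the choice of $b$, the function $\Gamma$ is a derivative of order $2k+2$ of a smooth compactly supported function. If $h\ne0$, integrate by parts $2k+2$ times in a coordinate where $h$ is largest in absolute value. Each integral is then $\lesssim(1+|h|)^{-2k-2}$.

Every absolute row sum of the Gram matrix is thus $\lesssim V\sum_{h\in\mathbb Z^k}(1+|h|)^{-2k-1}\lesssim V$. This proves (10).

**Step 3: Linear functionals cannot be estimated.** Give the coordinates of $\sigma$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density has a square-integrable derivative, and squared Hellinger distance is subadditive over products. Hence translating the prior by $v$ changes it by $\lesssim|v|$ in total variation.

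For $|v|\le1$, equations (9) and (10) and the assumption on $n$ give

$$
\mathrm{KL}(\mu_{\sigma+v}^{\otimes n}\,\|\,\mu_\sigma^{\otimes n})\le n\chi^2(\mu_{\sigma+v}\|\mu_\sigma)\lesssim n(t/m)^2V|v|^2\le|v|^2.
$$

Let $X$ denote the full sample. By Pinsker's inequality and the triangle inequality, the joint laws of $(\sigma,X)$ and $(\sigma+v,X)$ are within $1/2$ in total variation when $|v|=c_0$, a small constant.

Let $\hat W(X)$ be any estimate of $w\cdot\sigma$, where $w\ne0$, and take $v=c_0w/|w|$. The events

$$
\{|\hat W-w\cdot\sigma|<c_0|w|/2\},\qquad\{|\hat W-w\cdot(\sigma+v)|<c_0|w|/2\}
$$

are disjoint, and their probabilities differ by at most $1/2$. The first therefore has probability at most $3/4$, so

$$
\mathbb E|\hat W-w\cdot\sigma|\ge c_0|w|/8. \tag{11}
$$

**Step 4: Summation over cubes.** Partition $\mathbb T^d$ into cubes $Q$ of side $c_1\delta$, where $c_1$ is a small power of two. Let $w_Q$ be the vector with entries $\int\chi_Q\phi_{i,e}$. The shears are uniformly Lipschitz, so $w_Q$ has $\lesssim m$ nonzero entries.

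Each $\phi_{i,e}$ has Lipschitz constant $\lesssim1/\delta$, and $|\phi_{i,e}|\gtrsim1$ on a set of volume $\gtrsim V$. For small $c_1$, every cube meeting that set has $|\int\chi_Q\phi_{i,e}|\gtrsim\delta\operatorname{vol}(Q)$. Summing over the cubes and the $2^{-k}m/V$ pairs $(i,e)$ gives

$$
\sum_Q|w_Q|\gtrsim m^{-1/2}\sum_Q\|w_Q\|_1\gtrsim\delta\sqrt m.
$$

For any estimator $\hat\mu$, equations (9) and (11) now yield

$$
\mathbb E\mathcal W_1(\hat\mu,\mu_\sigma)\ge\sum_Q\mathbb E|(\hat\mu-\mu_\sigma)\chi_Q|\gtrsim\frac tm\sum_Q|w_Q|\gtrsim\frac{t\delta}{\sqrt m}.\qquad∎
$$

**Remark 4.** When $m=1$, $\rho=\delta$ and $t=\delta^{\beta-1}$, the derivative bounds of Step 1 hold in all variables. Thus $F_0$ and $F_0^{-1}$ have bounded $C^\beta$ norms. The maps $x\mapsto F_0^{-1}(F_0(x)+v)$, $v\in\mathbb T^d$, form a group in $\mathcal G(\beta,L)$. Its only orbit measure is $\mu_\sigma$, which satisfies (2) by (9). The lower bound $n^{-\beta/(2\beta+d-2)}$ therefore holds in Corollary 1. Since $S^G\mu_n=\mu_\sigma$ for this group, the additive term in Theorem 3 is also optimal up to its logarithm.

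## 9 Proofs of results related to Theorems 2 and 3

### 9.1 Lower bound in Theorem 2(b)

Let $\ell=\min\{K,\log n\}$. Put $\delta=1/(KR)$, where $R$ is the smallest integer with $\delta^{-d}\ge C_0nK/\ell$, and $C_0\ge1$ is a large constant. Then $R\ge n^{1/(2d)}$ and $\delta\simeq(nK/\ell)^{-1/d}$. Partition the torus into cubes of side $\delta$. The slab $0\le u<1/K$ contains $N=\delta^{-d}/K$ of them.

A *line* $T$ is a pair consisting of a cube $Q$ in this slab and a slope $\theta=j/R$, with $0\le j<R$. Let $\nu_T\in\mathcal M(\Theta^K)$ be uniform on $\bigcup_lh_\theta^l(Q)$. For fixed $\theta$, these $N$ sets tile the torus.

For $0\le l<K/2$, the set $h_\theta^l(Q)=Q+(l/K,jl\delta,0)$ is a grid cube in the half $u<1/2$. Call these the cubes of $T$. The rest of the support of $\nu_T$ lies in the other half. Two distinct lines share at most one cube, since $|(j-j')(l-l')|\delta<1$. A uniformly random line contains a given cube of the half $u<1/2$ with probability $1/N$.

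Let $S=(T_1,\dots,T_M)$ be independent uniform lines, with $M=\lfloor2^{-18}N\rfloor$. Draw the sample $X$ from $\mu_S=M^{-1}\sum_i\nu_{T_i}$. Since $\mathbb E\chi^2(\mu_S\|\mathrm{Unif})=(N-1)/M\lesssim1$, the mutual information satisfies $I(S;X)\lesssim n$. Draw $S'$ from the posterior, independently of $S$ given $X$. By data processing and the independence and exchangeability of the $T_i$,

$$
I(T_1;S')\le I(S;X)/M\lesssim\ell/C_0.
$$

Let $E$ be the event that at least half the cubes of $T_1$ belong to lines of $S'$. For $E$ to occur, either $T_1$ appears in $S'$, or $\lceil K/4\rceil$ of its cubes lie on distinct lines of $S'$. If $T_1$ and $S'$ were independent, the probability of $E$ would therefore be at most

$$
p_0=1/R+2^{K/2}(M/N)^{K/4}\le1/R+2^{-4K}.
$$

Data processing for the indicator of $E$ gives

$$
\mathbb P(E)\le\frac{I(T_1;S')+\log2}{\log(1/p_0)}\le\frac12
$$

once $C_0$ is large, because $\log(1/p_0)\gtrsim\ell$ and $p_0\le2^{-7}$.

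Now test with the sum of $\chi_Q$ over the cubes in $u<1/2$ that belong to no line of $S'$. Its integral under $\mu_{S'}$ is zero. Outside $E$, its integral under $\nu_{T_1}$ is $\gtrsim\delta$. By exchangeability, $\mathbb E\mathcal W_1(\mu_S,\mu_{S'})\gtrsim\delta$. Finally, $(S,X)$ and $(S',X)$ have the same law, so this expectation is at most twice the Bayes risk of any estimator. ∎

### 9.2 Proof of Lemma 5

Draw $g_0,\dots,g_m$ independently from Haar measure, and let $w_e$ be the composition indexed by $e$. For $e\ne e'$, the word $w_ew_{e'}^{-1}$ does not involve $g_0$ and contains some $g_i$ exactly once. It is therefore Haar distributed. Given $g_1,\dots,g_m$, the element $w_{e'}$ is also Haar distributed. It follows that the $w_e$ are pairwise independent and Haar distributed.

Lemma 2 and (5) now give

$$
\mathbb E\mathcal W_1(S_{\mathbf g}\nu,S^G\nu)\lesssim\delta_J+\delta_J^{1-d/2}2^{-m/2}.
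$$

Take $\delta_J\simeq2^{-m/d}$, and choose a realization whose error is at most the mean. ∎

### 9.3 Proof of Lemma 6

For each pair $a,b$, choose a 1-Lipschitz $f_{ab}$ attaining $\mathcal W_1(\nu_a,\nu_b)$. For a signed measure $\xi$, put $\|\xi\|=\max_{a,b}|\xi f_{ab}|$. Let $\mu_n'$ be the empirical measure of the fresh samples, and let $\hat a$ minimize $\|\nu_a-\mu'_n\|$. For every $b$,

$$
\mathcal W_1(\nu_{\hat a},\nu_b)=\|\nu_{\hat a}-\nu_b\|\le2\|\nu_b-\mu_n'\|\le2\mathcal W_1(\nu_b,\mu)+2\|\mu'_n-\mu\|.
$$

It remains to bound the last term. Split each $f_{ab}$ into $f_{ab}*\Lambda_J$ and a remainder of size $\lesssim\delta_J$. Use (5) and Lemma 2 for the first parts, and Hoeffding's inequality with a union bound for the remainders. This gives

$$
\mathbb E\|\mu_n'-\mu\|\lesssim n^{-1/2}\big(\delta_J^{1-d/2}+\delta_J\sqrt{\log2M}\big).
$$

Choosing $\delta_J^{-d}\simeq\log2M$ and applying the triangle inequality completes the proof. ∎

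## References

[1] Z. Chen, M. Katsoulakis, L. Rey-Bellet, W. Zhu. Sample complexity of probability divergences under group symmetry. *ICML*, 2023.

[2] B. Tahmasebi, S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. *ICML*, 2024.

[3] G. Benton, M. Finzi, P. Izmailov, A. G. Wilson. Learning invariances in neural networks from training data. *NeurIPS*, 2020.

[4] J. Yang, N. Dehmamy, R. Walters, R. Yu. Latent space symmetry discovery. *ICML*, 2024.

[5] N. Miao et al. Learning instance-specific augmentations by capturing local invariances. *ICML*, 2023.

[6] J. U. Allingham et al. A generative model of symmetry transformations. *NeurIPS*, 2024.

[7] B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.

[8] L. G. Christie, J. A. D. Aston. Symmetry: a general structure in nonparametric regression. *Ann. Statist.*, 2025.

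[9] J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.

[10] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields*, 2022.

[11] R. Tang, Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*, 2023.

[12] A. Stéphanovitch, E. Aamari, C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*, 2024.

[13] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.

[14] S. Singh, B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv preprint, 2018.

[15] S. van de Geer. Rates of convergence for the maximum likelihood estimator in mixture models. *J. Nonparametr. Stat.*, 1996.

[16] A. Rakhlin, D. Panchenko, S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM Probab. Stat.*, 2005.

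[17] A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

[18] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.

[19] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[20] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[21] P. Erdős, A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 1965.

[22] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

[23] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
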